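# Testing the identification of causal effects under selection on unobservables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huber and Kueck (2022) show that, under causal faithfulness, an observable conditional independence is equivalent to the validity of a suspected instrument together with selection on observables. This study extends the equivalence to treatments that are confounded by unobservables. We add an index of the propensity scores to the conditioning set. Under support and regularity conditions, and for almost every value of the first-stage intercept and of one first-stage slope, the resulting independence holds if and only if the instrument is valid and selection operates through the index. The distribution of the potential outcome is then identified. A constant index gives the equivalence of Huber and Kueck. The full propensity score gives a necessary and sufficient condition for the independence assumption of the marginal treatment effect model. A version for conditional means needs only a binary instrument. For an instrument with $L$ values and randomly drawn treatment rates, we show that the Balke–Pearl inequalities are approximately sufficient for validity. The violation that escapes detection at a typical instrument value is of order $1/L$ in the supremum norm and $1/L^2$ in the integral norm. Both rates are optimal.

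## 1 Introduction

Evaluations of a treatment in observational data often rest on one of two assumptions: the treatment is unconfounded given covariates, or an instrument is valid given covariates. Huber and Kueck (2022), henceforth HK, show that the two assumptions can be verified together. Let $D$ be the treatment, $Y(d)$ the potential outcome, $Z$ a suspected instrument and $X$ the covariates. Under causal faithfulness, instrument relevance and the absence of reverse causality, their Theorem 1 states that

$$
Y(d)\perp D\mid X,\quad Y(d)\perp Z\mid X\iff Y\perp Z\mid D=d,X\qquad\text{for all }d. \tag{1.1}
$$

This result cannot confirm a valid instrument for a confounded treatment, although confounding is the usual reason to look for an instrument. When the right-hand side is rejected, as in HK's application, it does not tell us whether the effect is identified.

In this paper, we show that identification remains testable under selection on unobservables. We replace the right-hand side of (1.1) by the weaker condition $Y\perp Z\mid D=d,T,X$, where $T$ is an index of the propensity scores. Theorem 1 shows that this condition is equivalent to instrument validity and selection on the index, and that it identifies the distribution of $Y(d)$. If $T$ is constant, selection on the index means selection on observables. If $T$ is the whole propensity score, selection on the index is no restriction, so instrument validity is tested on its own. The outcome equation is nonparametric, and effects may be arbitrarily heterogeneous.

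We do not assume faithfulness. For each joint distribution of potential outcomes, instruments, covariates and latent determinants of treatment, we prove that the equivalence can fail only on a null set of first-stage coefficients. The idea is that two values of an instrument give rise to two first-stage shifts that vary freely. An accidental agreement between the two groups does not survive a change in one of the shifts.

With a nonconstant index, Theorem 1 needs continuous variation in the instruments. Two further results cover discrete instruments. Theorem 2 uses one binary instrument and obtains the continuous variation from the covariates. Theorem 3 uses no continuous variation and bounds the probability that an invalid instrument satisfies the usual inequality restrictions. Theorem 4 shows that the resulting rates are optimal.

Our results have two limitations. First, they treat a first-stage coefficient of the instrument as a free parameter. They therefore concern instruments that affect the treatment, as in Figure 1 of HK, whereas HK also admit instruments that are merely associated with it. Second, like (1.1), they are statements about population distributions. We do not develop new test statistics.

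This paper relates to several strands of literature. Entner, Hoyer and Spirtes (2013) give an earlier independence-based rule for verifying covariate adjustment. Apfel et al. (2024) learn the instrument and the controls in (1.1) from the data, and Huber, Kloiber and Lafférs (2026) study mediation. Breunig (2026) derives unconfoundedness from an information restriction on latent heterogeneity. For confounded treatments, Guo et al. (2026) and Delbianco (2026) test instruments within additive or linear outcome models, which we do not impose.

Our testable implications are known to be necessary. Heckman and Vytlacil (2005) derive the sufficiency of the propensity score and, following Balke and Pearl (1997), inequality restrictions. Tests are provided by Kitagawa (2015), Carr and Kitagawa (2021), and Frandsen, Lefgren and Leslie (2023). D'Haultfœuille, Hoderlein and Sasaki (2024) test exclusion within a control function model. Kitagawa (2015) shows that the inequalities can refute validity but cannot confirm it, because invalid models reproduce the same data. Our contribution is the converse direction, which to our knowledge is new: such invalid models require exceptional first stages.

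Finally, the justification of faithfulness by generic parameters is due to work such as Meek (1995) and Boeken, Forré and Mooij (2024). Probing an infinite-dimensional model along finitely many directions follows Hunt, Sauer and Yorke (1992). Random variation of mechanisms across instruments or environments is used by Kolesár et al. (2015) for estimation and by Karlsson and Krijthe (2025) for falsification.

Section 2 states the assumptions and the main result. Section 3 considers conditional means and a binary instrument. Section 4 considers instruments with finitely many values. Section 5 gives an illustration, and Section 6 concludes. The proofs are in Appendix A.

## 2 Assumptions and Testable Implication

The observed outcome is the real random variable $Y=Y(D)$. Let $W=(Z,X)$, and let $Z_1$ be the first component of the vector $Z$. An unobserved vector $S\in\mathbb R^J$ collects the systematic determinants of treatment. A *model* is a joint distribution of $(Y(\cdot),S,W)$, with a fixed version of the conditional distribution given $W$. Any dependence among these variables is allowed. In particular, $Z$ may be confounded or affect the outcome directly, and $S$ may depend on the potential outcomes. We fix a treatment value $d$ throughout.

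Our first assumption describes the treatment $D(t)$ that would be taken under an additional incentive $t\in\mathbb R^J$.

**Assumption 1 (Causal structure and first stage).** The distribution of $(Y(\cdot),S,W)$ does not depend on $\gamma=(\alpha,\beta)\in\mathbb R^{2J}$, and $D=D(\alpha+\beta Z_1)$. One of the following holds, with $\varepsilon$ independent of $(Y(\cdot),S,W)$.

(i) *Discrete treatment.* $D(t)=\arg\max_{0\le j\le J}\{S_j+t_j+\varepsilon_j\}$, where $S_0=t_0=0$ and the $\varepsilon_j$ are independent standard Gumbel variables.

(ii) *Continuous treatment.* $J=1$ and $D(t)=S+t+\varepsilon$, where $\varepsilon$ is normal with positive variance. The map $Y(\cdot)$ is continuous, and distributions given $D=d$ are taken to be weakly continuous in $d$.

Case (i) imposes no functional form. Every distribution with $\Pr(D=j\mid Y(\cdot),W)>0$ for all $j$ arises at $\gamma=0$ when $S$ is the vector of conditional log odds. The assumption specifies the directions in which the first stage is generic.

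In case (i), let $\pi_w(t)$ be the vector of probabilities $\Pr(D(t)=j\mid W=w)$, $j=1,\dots,J$. In case (ii), let $\pi_w(t)=\Pr(D(t)>d\mid W=w)$. By Lemma 1 in the appendix, $\pi_w$ is a bijection from $\mathbb R^J$ onto $\mathcal P=\{p:p_j>0,\ \sum_jp_j<1\}$. The propensity score $P=\pi_W(\alpha+\beta Z_1)$ is identified from the data.

Fix a countable class of bounded Borel functions $g$ whose expectations determine distributions on $\mathbb R$. For each $g$, define the *selection function*

$$
\mu_w(p)=E[g(Y(d))\mid D(t)=d,W=w],\qquad t=\pi_w^{-1}(p). \tag{2.1}
$$

It describes those who would take treatment $d$ if the propensity score were moved to $p$. It does not depend on $\gamma$. For each $w$, the data reveal a single value of this function:

$$
E[g(Y)\mid D=d,W]=\mu_W(P). \tag{2.2}
$$

Statements about $\mu_w$ below are meant for every $g$ in the class.

The researcher chooses a linear surjection $\tau:\mathbb R^J\to\mathbb R^q$, with $0\le q\le J$, and forms the index $T=\tau P$. For $q=0$ the index is constant, and Lebesgue measure on $\mathbb R^0$ means the unit point mass. Our second assumption concerns observed variables only.

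**Assumption 2 (Common support).** (a) Given $(Z_1,X)$, the index $T$ has a Lebesgue density. (b) Almost surely, the distribution of $Z_1$ given $(T,X)$ is not a point mass.

For $q=0$, this only requires that $Z_1$ varies given $X$. For $q\ge1$, the other instruments must move the index, so that units with different values of $Z_1$ can have the same index. We need no separate relevance condition for $Z_1$, since its coefficient is generic.

Our third assumption links different parts of the support. Call a function *regular for a random vector $R$* if $R$ has a density that is positive on a connected open set and zero elsewhere, and the function is locally Lipschitz on that set. We also use this term if the first component of $R$ is binary and the same condition holds for the remaining components, given each value of the first.

**Assumption 3 (Regularity).** Either $q=0$, or for almost every $x$ and every $p$, the function $z\mapsto\mu_{z,x}(p)$ is regular for $Z$ given $X=x$.

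The next two assumptions are the ones being tested.

**Assumption 4 (Selection on the index).** Almost surely, $\mu_W(p)$ depends on $p$ only through $\tau p$.

For $q=0$, the outcome distribution of those who take $d$ does not change with the incentive, which is selection on observables. For $q=J$, the assumption is empty. An intermediate choice is the probability of the chosen alternative, as in Dahl (2002).

**Assumption 5 (Validity of the instrument).** Almost surely, the function $\mu_{Z,X}(\cdot)$ depends on $(Z,X)$ only through $X$.

This implies $Y(d)\perp Z\mid X$, by Lemma 1. It also requires that the instrument changes the composition of the treated only through the propensity score.

Theorem 1 is our main result. Recall that $u$ is a *density point* of a set if the fraction of a ball around $u$ occupied by the set tends to one as the radius tends to zero.

**Theorem 1.** *Fix a model satisfying Assumption 1. There is a Lebesgue null set $\mathcal N\subset\mathbb R^{2J}$ such that the following holds for every $\gamma\notin\mathcal N$ at which Assumption 2 is satisfied.*

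*(a) Under Assumption 3, Assumptions 4 and 5 hold jointly if and only if*

$$
Y\perp Z\mid D=d,\,T,\,X. \tag{2.3}
$$

*(b) With or without Assumption 3, condition (2.3) identifies the distribution of $Y(d)$ given $W$. Specifically, let $\varphi(T,X)=E[g(Y)\mid D=d,T,X]$. Almost surely, exactly one real-analytic function $\psi$ on $\tau\mathcal P$ agrees with $\varphi(\cdot,X)$ on a set that has $T$ as a density point. This function satisfies $\mu_W=\psi\circ\tau$.*

To interpret the result for $J=1$, let $R=\varepsilon_0-\varepsilon_1-S$ in case (i) and $R=d-S-\varepsilon$ in case (ii). The function $\pi_w$ is the conditional distribution function of $R$. Hence the rank $V=\pi_W(R)$ is uniform given $W$. A binary treatment satisfies $D=1\{V\le P\}$.

**Corollary 1.** *Under the conditions of Theorem 1(a),*

$$
q=0:\qquad Y(d)\perp(D,Z)\mid X\iff Y\perp Z\mid D=d,X, \tag{2.4}
$$

$$
q=J=1:\qquad (Y(d),V)\perp Z\mid X\iff Y\perp Z\mid D=d,P,X. \tag{2.5}
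$$

Equivalence (2.4) is that of HK, with their two independence conditions stated jointly. It also recovers their identification result under faithfulness when $Z_1$ is a parent of a discrete treatment with positive conditional probabilities. Indeed, take $S$ to be the log odds given the parents of $D$. Under faithfulness, $Y\perp Z\mid D,X$ is a d-separation, so it holds at every $\gamma$. We may then apply Theorem 1 at any $\gamma\notin\mathcal N$, because Assumptions 4 and 5 do not involve $\gamma$.

Equivalence (2.5) allows confounding. For a binary treatment, its left-hand side is the independence assumption of Heckman and Vytlacil (2005), which Vytlacil (2002) relates to the conditions of Imbens and Angrist (1994). If it holds for $d=0,1$, the Wald ratio between propensity scores $p<p'$ equals $E[Y(1)-Y(0)\mid p<V\le p',X]$. For a continuous treatment, it is the control variable condition used by Imbens and Newey (2009). These are statements about distributions. We do not claim that an individual would keep the same rank if $Z$ were changed.

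Part (b) extrapolates by analyticity, which comes from the shock $\varepsilon$; see Fox et al. (2012) for a related use of the logit form. Marginal effects need no extrapolation. Lemma 2 applies to any first stage for which $\pi_w$ is a $C^1$ diffeomorphism. If $\mu_w$ and $\varphi(\cdot,x)$ are differentiable, it gives $\nabla\mu_W(P)=\tau^\top\nabla\varphi(T,X)$, because differentiable functions have equal gradients at a density point of the set where they agree.

Neither the generic slope nor Assumption 2(b) can be dropped.

**Proposition 1.** *Let the treatment be discrete and $T=P$. Take any observed distribution with positive propensity scores that satisfies (2.3) but not $Y\perp Z\mid D=d,X$. There is a model that generates it at $\gamma=0$, violates $Y(d)\perp Z\mid X$, and satisfies (2.3) at every $\gamma=(\alpha,0)$. If $Z_1$ is binary and the supports of $P$ in the two groups are disjoint, this model satisfies (2.3) for all $\gamma$ near zero.*

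## 3 Conditional mean independence

The proof of Theorem 1 treats one function $g$ at a time. If $E|Y(d)|<\infty$, it therefore also applies to $g(y)=y$, with mean independence in place of independence. For means, we can in addition work with a single binary instrument.

Let $D$ and $Z$ be binary, with $0<\Pr(Z=1\mid X)<1$ and $E|Y(d)|<\infty$, and take $g(y)=y$. We keep Assumption 1(i), except that now

$$
D=D(\alpha_Z+\beta_ZX_1),
$$

where $X_1$ is the first covariate. Write $P_z=\Pr(D=1\mid Z=z,X)$ and $m(z,x)=E[Y\mid D=d,Z=z,X=x]$. HK test whether $m(1,X)-m(0,X)=0$. We allow this difference to reflect selection.

**Assumption 6 (Common support with a binary instrument).** (a) The pair $(P_0,P_1)$ has a density given $X_1$. Almost surely, the distribution of $X_1$ given $(P_0,P_1)$ is not a point mass. (b) The marginal density of $(P_0,P_1)$ is positive on a connected open set and zero elsewhere. The two coordinate projections of this set intersect.

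**Assumption 7 (Regularity in the covariates).** For each $z$ and $p$, the function $x\mapsto\mu_{z,x}(p)$ is regular for $X$.

For example, Assumption 6 holds for all coefficient values if $X$ has a positive density on $\mathbb R^3$ and $S=ZX_2+(1-Z)X_3+U$, with $U$ independent of $W$.

**Theorem 2.** *Fix a model as above that satisfies Assumption 7. For almost every $(\alpha_0,\alpha_1,\beta_0,\beta_1)$ at which Assumption 6 holds, the following statements are equivalent:*

$$
E[Y(d)\mid V,Z,X]=a(X)+k(V)\quad\text{for some measurable }a,k; \tag{3.1}
$$

$$
m(1,X)-m(0,X)=\lambda(P_1)-\lambda(P_0)\quad\text{for some measurable }\lambda. \tag{3.2}
$$

*If they hold, then $E[Y(d)\mid Z,X]=E[Y(d)\mid X]$, and this function is identified.*

Condition (3.1) is the separable specification used, for instance, by Brinch, Mogstad and Wiswall (2017). Theorem 2 tests separability and instrument validity jointly, and maintains neither. HK's hypothesis corresponds to a constant $\lambda$.

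## 4 Testing Identification with Finitely Many Instrument Values

Now let $Z\in\{1,\dots,L\}$ with $L\ge2$, as when $Z$ identifies a judge or caseworker. We condition on the covariates and omit them. The treatment is $D=1\{V\le P_Z\}$, where $V$ is uniform given $Z$. The distribution of $(Y(0),Y(1),V)$ given $Z$ is otherwise arbitrary. Assumption 1 is not used.

Generic treatment rates $P_1,\dots,P_L$ have no ties, so (2.3) with $T=P$ has no content. A valid instrument still satisfies the inequalities of Balke and Pearl (1997): whenever $P_z\ge P_{z'}$, for every Borel set $B$,

$$
\begin{aligned}
\Pr(Y\in B,D=1\mid Z=z)&\ge\Pr(Y\in B,D=1\mid Z=z'),\\
\Pr(Y\in B,D=0\mid Z=z)&\le\Pr(Y\in B,D=0\mid Z=z').
\end{aligned} \tag{4.1}
$$

These are weaker than HK's implication $Y\perp Z\mid D$.

Let $Q_z(p)$ be the distribution of $(Y,D)$ given $Z=z$ that would arise at treatment rate $p$. We measure invalidity by

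$$
\Delta_{zz'}(p)=\operatorname{TV}\big(Q_z(p),Q_{z'}(p)\big),
$$

where $\operatorname{TV}$ is the largest difference in the probability of an event. All these functions vanish on $[0,1]$ if and only if $(Y(d),V)\perp Z$ for $d=0,1$.

**Assumption 8 (Random first stage).** With the model fixed, the rates $P_1,\dots,P_L$ are drawn independently. There are a compact interval $I\subset[0,1]$ of length $\ell>0$ and a constant $\kappa\in(0,1]$ such that $\Pr(P_z\in B)\ge\kappa|B|/\ell$ for all $z$ and all Borel sets $B\subset I$.

Apart from this lower bound, the distribution of $P_z$ may depend on the model in any way. More lenient judges may thus have systematically larger direct effects. This differs from Kolesár et al. (2015), who assume that direct and first-stage effects are uncorrelated.

**Theorem 3.** *Under Assumption 8, the probability over the treatment rates that (4.1) holds is at most*

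$$
\exp\Big(-\frac{\kappa^2}{9\ell^2}\sum_{z<z'}\int_I\min\{\Delta_{zz'}(p),\ell/L\}\,dp\Big). \tag{4.2}
$$

*Consequently, let $\eta\in(0,1)$ and $K=1+36\kappa^{-2}\log(1/\eta)$. Either (4.1) holds with probability less than $\eta$, or there is a value $z^*$ such that*

$$
\sum_{z=1}^L\sup_{p\in I}\Delta_{zz^*}(p)\le K
\qquad\text{and}\qquad
\sum_{z=1}^L\Big(\int_I\Delta_{zz^*}(p)\,dp\Big)^{1/2}\le K. \tag{4.3}
$$

The constant $K$ does not depend on $L$ or on the model. Under (4.3), the largest violation on $I$ is at most $K/L$ on average over instrument values. For at least half of the values, the integrated violation is at most $4K^2/L^2$.

The bound also controls errors in causal predictions. Suppose the instrument values are equally likely. Then $\bar Q(p)=L^{-1}\sum_zQ_z(p)$ is the distribution of $(Y,D)$ under a policy that sets every rate to $p$. The triangle inequality and (4.3) give

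$$
\frac1L\sum_{z:P_z\in I}\operatorname{TV}\big(Q_z(P_z),\bar Q(P_z)\big)\le\frac{2K}{L},
$$

where the distributions $Q_z(P_z)$ are observed.

**Theorem 4.** *Let $\eta\in(0,1)$, let $L\ge2\log(1/\eta)$ be even, and let the rates be independent and uniform on $I=[1/4,3/4]$. There is a model in which (4.1) holds with probability at least $\eta$ and, for every $z^*$, the two sums in (4.3) equal $\log(1/\eta)/32$ and $\log(1/\eta)/16$.*

For $\eta\le1/2$, the dependence of (4.3) on $L$ and $\eta$ is therefore optimal up to a constant factor.

## 5 Illustration

Let $Z_1$ be a fair coin and let $Z_2,U,\xi$ be standard normal, all independent. Consider a binary treatment with

$$
S=Z_2+U,\qquad Y(d)=d+\delta U+\theta Z_2+\xi.
$$

Here $\delta$ measures confounding and $\theta$ is a direct effect of the instrument. We have $P=H(\alpha+\beta Z_1+Z_2)$ for an increasing diffeomorphism $H$. Assumptions 2 and 3 hold with $T=P$ for every $\gamma$.

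Given $(D,Z)$, the distribution of $U$ depends on $Z$ only through $P$. Hence (2.3) holds if $\theta\beta=0$, and in general

$$
E[Y\mid D=d,P,Z_1=1]-E[Y\mid D=d,P,Z_1=0]=-\theta\beta.
$$

Moreover, $E[U\mid D=1,P]$ is positive and tends to zero as $P\to1$. For $d=1$ we obtain the following comparison.

| Design | HK's implication | Implication (2.3) with $T=P$ |
|---|---|---|
| Valid instrument, no confounding ($\theta=\delta=0$) | holds | holds |
| Valid instrument, confounding ($\theta=0$, $\delta\ne0$) | fails | holds |
| Invalid instrument ($\theta\ne0$) | fails | fails unless $\beta=0$ |

Only (2.3) separates the last two designs. It does so outside the null set $\{\beta=0\}$.

## 6 Conclusion

We extended the equivalence of HK to selection on unobservables. For almost every first stage, and under support and regularity conditions, the sufficiency of the propensity score is equivalent to instrument validity and identifies the distribution of the potential outcome. A version for means applies to a binary instrument. With finitely many instrument values, the Balke–Pearl inequalities confirm validity up to an error whose order we determined. Combining these results with sampling error in the estimated propensity scores is left for future work.

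## Appendix A: Proofs of Results

We use three standard facts.

- Almost every point of a measurable set is a density point of that set.
- A real-analytic function on a connected open set that vanishes on a set of positive measure vanishes identically.
- The gradient of a locally Lipschitz function is zero almost everywhere on each of its level sets.

### A.1 Proof of Theorem 1

The first lemma collects properties of the first stage. Its inversion statement is of the kind established by Hotz and Miller (1993).

**Lemma 1.** *Under Assumption 1, $\pi_w$ is a real-analytic diffeomorphism from $\mathbb R^J$ onto $\mathcal P$. If $E[|g(Y(d))|\mid W=w]<\infty$, then $\mu_w$ is real-analytic and determines $E[g(Y(d))\mid W=w]$.*

*Proof.* All expectations are conditional on $W=w$. In case (i), put $\Lambda_j(s)=e^{s_j}/\sum_{i=0}^Je^{s_i}$. Then

$$
\pi_{w,j}(t)=E\Lambda_j(S+t),\qquad
\mu_w(\pi_w(t))=\frac{E[g(Y(d))\Lambda_d(S+t)]}{E\Lambda_d(S+t)}.
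$$

For complex $t$ with $|\operatorname{Im}t_j|<\pi/4$ for all $j$, the function $\Lambda_j(S+t)$ is holomorphic and bounded by $\sqrt2$. The expectations above are therefore analytic.

The map $\pi_w$ is the gradient of $G(t)=E\log\sum_{j=0}^J\Lambda_j(S)e^{t_j}$. The Hessian of $G$ is an average of multinomial covariance matrices with all $J+1$ probabilities positive, so it is positive definite. Hence $\pi_w$ is injective and has an analytic local inverse. For $p\in\mathcal P$ and $v\ne0$, dominated convergence gives

$$
\lim_{r\to\infty}G(rv)/r=\max(0,v_1,\dots,v_J)>p^\top v.
$$

Thus the convex function $G(t)-p^\top t$ tends to infinity along every ray and attains its minimum. At the minimizer, $\pi_w(t)=p$. Finally, $\mu_w(p)\to Eg(Y(d))$ as the probability of treatment $d$ tends to one.

In case (ii), let $\phi$ be the density of $\varepsilon$. Then

$$
\pi_w'(t)=E\phi(d-t-S)>0,\qquad
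\mu_w(\pi_w(t))=\frac{E[g(Y(d))\phi(d-t-S)]}{E\phi(d-t-S)}.
$$

These functions are analytic because $\phi$ is entire and bounded on horizontal strips. The limits of $\pi_w$ are zero and one. Moreover, $\mu_w(p)=E[g(Y(d))\mid V=p]$, so $\int_0^1\mu_w(p)\,dp=Eg(Y(d))$. ∎

The map $(w,t)\mapsto(w,\pi_w(t))$ is a Borel bijection and thus has a Borel inverse. Hence $\mu_w(p)$ is jointly Borel.

The next lemma is the main step. We state it in a form that also serves for Theorem 2.

**Lemma 2.** *Let $W$ be a random vector, and let the scalar $A$ and the vector $C$ be Borel functions of $W$. Let $\mathcal P\subset\mathbb R^J$ be open. Let $\pi_w:\mathbb R^J\to\mathcal P$ be $C^1$ diffeomorphisms and let $\nu_w:\mathcal P\to\mathbb R$, both jointly Borel. Put $P=\pi_W(\alpha+\beta A)$ and $T=\tau P$. For every $\gamma=(\alpha,\beta)$ outside a null set, the following is true. If*

1. *$T$ has a density given $(A,C)$,*
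2. *the distribution of $A$ given $(T,C)$ is almost surely not a point mass, and*
3. *$\nu_W(P)=\varphi(T,C)$ almost surely for a Borel function $\varphi$,*

*then almost surely $P$ is a density point of $\{p\in\mathcal P:\nu_W(p)=\varphi(\tau p,C)\}$.*

*Proof.* Applying $\arctan$ to $\nu$ and $\varphi$, we may assume that both are bounded. We write $a,c$ for the values of $A,C$ at $w$.

*Step 1: the null set.* Fix $(a',c,t')$ and give $W$ its conditional distribution given $(A,C)=(a',c)$. Let $f(u\mid a',c,t')$ be the density of the absolutely continuous part of the distribution of $\tau\pi_W(t')$. Let $h(u\mid a',c,t')$ be the conditional mean of $\nu_W(\pi_W(t'))$ given $\tau\pi_W(t')=u$. Both have jointly Borel versions, obtained as limits of the corresponding ratios over dyadic cubes containing $u$. Define

$$
B(w,a',t')=\{p\in\mathcal P:\ f(\tau p\mid a',c,t')>0,\ \ \nu_w(p)=h(\tau p\mid a',c,t')\}.
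$$

Call $(w,a',\gamma)$ *bad* if $a'\ne a$ and $\pi_w(\alpha+\beta a)$ belongs to $B(w,a',\alpha+\beta a')$ without being a density point of it. The bad triples form a Borel set, since density can be checked along balls of radii $1/n$.

Fix $(w,a')$ with $a'\ne a$. The map

$$
\gamma\mapsto(t,t')=(\alpha+\beta a,\ \alpha+\beta a')
$$

is a linear isomorphism. For each $t'$, the points of $B(w,a',t')$ that are not density points form a null set. Its preimage under $\pi_w$ is also null. Hence $(w,a',\gamma)$ is bad only for a null set of $\gamma$.

Now draw $A'$ from the distribution of $A$ given $C$, independently of $W$ given $C$. The distribution of $(W,A')$ does not depend on $\gamma$. By Fubini's theorem, for every $\gamma$ outside a null set, $(W,A',\gamma)$ is almost surely not bad.

*Step 2: the conclusion.* Fix such a $\gamma$ and assume conditions 1–3. By condition 3, for almost every value $(a',c)$ of $(A',C)$,

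$$
h(u\mid a',c,\alpha+\beta a')=\varphi(u,c)
\quad\text{for Lebesgue-a.e. }u\text{ with }f(u\mid a',c,\alpha+\beta a')>0. \tag{A.1}
$$

Consider the event

$$
\mathcal E=\{A'\ne A,\ f(T\mid A',C,\alpha+\beta A')>0\}.
$$

Given $(A',C)$, the index $T$ has the same distribution as given $C$, and thus has a density. By (A.1) and condition 3, $P\in B(W,A',\alpha+\beta A')$ almost surely on $\mathcal E$. By Step 1, $P$ is then a density point of this set.

The distribution of $A$ given $(T,C)=(u,c)$ is proportional to

$$
f(u\mid a',c,\alpha+\beta a')\Pr(A\in da'\mid C=c).
$$

Condition 2 therefore gives $\Pr(\mathcal E\mid W)>0$ almost surely. For almost every $w$, we can thus choose $a'$ such that (A.1) holds and $P$ is a density point of $B(w,a',\alpha+\beta a')$. Preimages of null sets under the linear surjection $\tau$ are null. By (A.1), this set is therefore contained in $\{p:\nu_w(p)=\varphi(\tau p,c)\}$ up to a null set. ∎

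**Lemma 3.** *Suppose that conditions 1–3 and the conclusion of Lemma 2 hold, that $\mathcal P$ is convex, and that every $\nu_w$ is real-analytic.*

*(a) Almost surely, $\nu_W=\psi_W\circ\tau$, where $\psi_W$ is the unique analytic function on $\tau\mathcal P$ that agrees with $\varphi(\cdot,C)$ on a set having $T$ as a density point.*

*(b) Suppose in addition that $W=(R,C)$ and that $A$ is the first component of $R$. If $q=0$, or if $r\mapsto\nu_{r,c}(p)$ is regular for $R$ given $C=c$ for almost every $c$ and every $p$, then $\nu_W$ almost surely depends only on $C$.*

*Proof.* (a) For almost every $w$, the set $E=\{p:\nu_w(p)=\varphi(\tau p,c)\}$ has positive measure. Take a nonzero $v\in\ker\tau$. The function $\nu_w$ is constant on the intersection of $E$ with any line parallel to $v$. By Fubini's theorem, almost every point of $E$ is not isolated in that intersection. Hence the derivative of $\nu_w$ in direction $v$ vanishes on a set of positive measure, and so vanishes identically.

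Since $\mathcal P$ is convex, $\nu_w=\psi_w\circ\tau$. The function $\psi_w$ is analytic because $\tau$ has affine right inverses through every point. In suitable linear coordinates, $\tau$ is a coordinate projection. It follows that $T$ is a density point of $\{u:\psi_w(u)=\varphi(u,c)\}$. Two analytic functions with this property agree on a set of positive measure and are therefore equal.

(b) For $q=0$, part (a) gives $\nu_w\equiv\varphi(c)$. Let $q\ge1$ and fix $c$. Consider the analytic functions that agree with $\varphi(\cdot,c)$ on sets of positive measure. For distinct functions, these sets intersect in a null set. There are thus only countably many such functions.

By (a), for each $p$ the function $r\mapsto\nu_{r,c}(p)$ takes countably many values outside a null set. It is locally Lipschitz, so its gradient vanishes almost everywhere. It is therefore constant on the connected open set in the definition of regularity.

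If $A$ is binary, this argument gives one function $\psi$ for each value of $A$. By condition 2, the two conditional distributions of $T$ have the same null sets. There is hence a point $u$ at which both functions have the property in (a), and they coincide. ∎

*Proof of Theorem 1.* The probability or density of $D=d$ given $W$ is positive. By (2.2), condition (2.3) therefore holds if and only if $\mu_W(P)$ is almost surely a function of $(T,X)$ for every $g$. Assumptions 4 and 5 imply this at every $\gamma$.

Conversely, apply Lemma 2 with $A=Z_1$, $C=X$ and $\nu=\mu$. Let $\mathcal N$ be the union of the resulting null sets over the countably many $g$. Take $\gamma\notin\mathcal N$ satisfying Assumption 2 and (2.3). By Lemma 1, Lemma 3 applies. Its part (a) gives Assumption 4 and the formula in Theorem 1(b). This formula uses only the observed distribution, and by Lemma 1 it determines $E[g(Y(d))\mid W]$ for every $g$. Under Assumption 3, Lemma 3(b) gives Assumption 5. ∎

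### A.2 Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* The left-hand side of (2.4) implies the right-hand side. For the converse, Theorem 1 shows that $\mu_w\equiv c(x)$ for almost every $w$. In case (ii), this says that $E[g(Y(d))\mid V,W]=c(X)$, and $D$ is a function of $(V,W)$.

In case (i), let $t$ range over $\mathbb R^{J+1}$, which adds no new choice probabilities. Put

$$
k_j(t)=E[(g(Y(d))-c(x))\Lambda_j(S+t)\mid W=w].
$$

Then $k_d\equiv0$. For $j\ne d$, we have $\partial\Lambda_j/\partial t_d=-\Lambda_j\Lambda_d=\partial\Lambda_d/\partial t_j$. Hence $\partial k_j/\partial t_d=\partial k_d/\partial t_j=0$. Since $k_j\to0$ as $t_d\to\infty$, we obtain $k_j\equiv0$. In both cases, $E[g(Y(d))\mid D,W]=c(X)$, which proves (2.4).

For (2.5), Assumption 4 is empty. For a binary treatment and $d=1$,

$$
p\,\mu_w(p)=E[g(Y(1))1\{V\le p\}\mid W=w]. \tag{A.2}
$$

For $d=0$, the same holds with $1-p$, $Y(0)$ and $\{V>p\}$. For a continuous treatment, $\mu_w(p)=E[g(Y(d))\mid V=p,W=w]$ and $V$ is independent of $W$. In each case, Assumption 5 is equivalent to $(Y(d),V)\perp Z\mid X$. ∎

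*Proof of Proposition 1.* Let $P^0$ be the given propensity score and let $S$ be its vector of log odds. Given $W$, draw each $Y(j)$ from the given distribution of $Y$ conditional on $D=j$ and $W$. This reproduces the data at $\gamma=0$, and $Y(d)\perp Z\mid X$ fails by hypothesis.

Since $S$ is a function of $W$, the distribution of $Y$ given $D=d$ and $W$ does not change with $\gamma$. By hypothesis it is a function of $(P^0,X)$. Thus (2.3) holds whenever $P$ determines $P^0$.

If $\beta=0$, then $P$ is a diffeomorphic transformation of $P^0$, which also preserves Assumption 2. If $Z_1$ is binary, $P$ is such a transformation within each group. These transformations tend uniformly to the identity as $\gamma\to0$. Disjoint supports are compact and therefore remain disjoint for small $\gamma$. Then $P$ determines $Z_1$, and hence $P^0$. ∎

### A.3 Proof of Theorem 2

Suppose (3.1) holds. By (A.2) and its counterpart for $d=0$, we have $\mu_{z,x}(p)=a(x)+\lambda(p)$. Here $\lambda(p)$ is the average of $k$ over $(0,p)$ if $d=1$ and over $(p,1)$ if $d=0$. This gives (3.2).

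For the converse, apply Lemma 2 with $X$ in the role of $W$, with $A=X_1$, constant $C$, $J=2$, $\mathcal P=(0,1)^2$ and $\tau$ the identity. Take

$$
\pi_x(t_0,t_1)=(\pi_{0,x}(t_0),\pi_{1,x}(t_1)),\qquad
\nu_x(p_0,p_1)=\mu_{1,x}(p_1)-\mu_{0,x}(p_0).
$$

Assumption 6(a) and (3.2) give conditions 1–3. For coefficients outside a null set, Lemma 3(b) and Assumption 7 show that $\nu_x$ is the same function for almost all $x$. Choose one such value $x^*$ and put $\lambda_z=\mu_{z,x^*}$. Then

$$
\mu_{1,x}(p_1)-\lambda_1(p_1)=\mu_{0,x}(p_0)-\lambda_0(p_0)\quad\text{for all }p_0,p_1.
$$

Both sides must equal a constant $a(x)$. Hence $\mu_{z,x}(p)=a(x)+\lambda_z(p)$.

It remains to show that $\lambda_0=\lambda_1$. By (3.2),

$$
(\lambda_1-\lambda)(p_1)=(\lambda_0-\lambda)(p_0)
$$

almost everywhere on the open set in Assumption 6(b). On each open rectangle inside this set, both sides equal a constant almost everywhere. Overlapping rectangles have the same constant, so by connectedness there is a single constant $c$. Thus $\lambda_z=\lambda+c$ almost everywhere on the corresponding coordinate projection. The projections share an open interval, and the $\lambda_z$ are analytic. Therefore $\lambda_0=\lambda_1=:\lambda^*$.

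Differentiating (A.2), or its counterpart for $d=0$, gives (3.1). The argument also shows that any solution of (3.2) determines $\lambda^*$ up to an additive constant. By Lemma 1,

$$
E[Y(d)\mid Z,X]=a(X)+\lim_{p\to d}\lambda^*(p)
=m(0,X)-\lambda^*(P_0)+\lim_{p\to d}\lambda^*(p).
$$

The last expression is identified and does not depend on $Z$. ∎

### A.4 Proof of Theorem 3

We use the following inequality for self-bounding functions (Boucheron, Lugosi and Massart, 2013, Theorem 6.12). Let $F\ge0$ be a function of finitely many independent variables. Suppose there are functions $F^{(i)}$, not depending on the $i$th variable, with $0\le F-F^{(i)}\le1$ and $\sum_i(F-F^{(i)})\le F$. Then $\log Ee^{s(F-EF)}\le(e^s-s-1)EF$ for all real $s$. For $s=-1$, this gives

$$
Ee^{-F}\le\exp\{-(1-e^{-1})EF\}. \tag{A.3}
$$

*Step 1: close rates force small violations.* Changing the rate from $p$ to $p'$ changes $(Y,D)$ only if $V$ lies between them. Hence $\operatorname{TV}(Q_z(p),Q_z(p'))\le|p-p'|$, and $\Delta_{zz'}$ is 2-Lipschitz.

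Suppose (4.1) holds and $P_z\ge P_{z'}$. The signed measure $Q_z(P_z)-Q_{z'}(P_{z'})$ is nonnegative on $\{D=1\}$ and nonpositive on $\{D=0\}$. The distance between the two distributions is therefore $|P_z-P_{z'}|$. By the triangle inequality, for all $z,z'$,

$$
\Delta_{zz'}(P_z)\le2|P_z-P_{z'}|. \tag{A.4}
$$

*Step 2: the probability bound.* Let $\Psi$ be the sum in (4.2), and put

$$
\rho=\kappa/\ell,\qquad r_{zz'}(p)=\tfrac12\min\{\Delta_{zz'}(p),\ell/L\}.
$$

A uniformly random split of the instrument values into two sets separates each pair with probability $1/2$. We can therefore fix a split into $\mathcal A$ and $\mathcal B$ for which the separated pairs contribute at least $\Psi/2$ to the sum. For $z\in\mathcal B$, define

$$
E_z=\bigcup_{z'\in\mathcal A}\{p\in I:|p-P_{z'}|<r_{zz'}(p)\},
\qquad F=\rho\sum_{z\in\mathcal B}|E_z|.
$$

By (A.4), the inequalities (4.1) require $P_z\notin E_z$ for every $z\in\mathcal B$. Conditioning on the rates in $\mathcal A$ gives

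$$
\Pr\{(4.1)\text{ holds}\}\le E\prod_{z\in\mathcal B}(1-\rho|E_z|)\le Ee^{-F}.
$$

Define $F^{(z')}$ by omitting $z'$ from every union. Each omitted set has length at most $\ell/L$, so $0\le F-F^{(z')}\le\rho\ell\le1$. The sum of these differences counts only points that are covered exactly once, and is thus at most $F$. Hence (A.3) applies.

For $p\in I$, we have $r_{zz'}(p)\le\ell/2$, so Assumption 8 gives

$$
\Pr(|p-P_{z'}|<r_{zz'}(p))\ge\rho\,r_{zz'}(p).
$$

Put $s=\rho\sum_{z'\in\mathcal A}r_{zz'}(p)$, which is at most $1/2$. By independence, $\Pr(p\in E_z)\ge1-e^{-s}\ge3s/4$. Integrating over $p$ and summing over $z$ yields

$$
EF\ge\frac34\rho^2\sum_{z\in\mathcal B}\sum_{z'\in\mathcal A}\int_Ir_{zz'}(p)\,dp\ge\frac3{16}\rho^2\Psi.
$$

Since $3(1-e^{-1})/16>1/9$, this proves (4.2).

*Step 3: the bounds (4.3).* Suppose (4.1) holds with probability at least $\eta$. Then $\Psi\le9\ell^2\kappa^{-2}\log(1/\eta)$. By averaging over $z^*$, there is a value $z^*$ for which the numbers

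$$
u_z=\frac L{\ell^2}\int_I\min\{\Delta_{zz^*}(p),\ell/L\}\,dp
$$

satisfy $\sum_zu_z\le2\Psi/\ell^2\le18\kappa^{-2}\log(1/\eta)$.

The subset of $I$ where $\Delta_{zz^*}>\ell/L$ has measure at most $u_z\ell$. If $u_z\le1/2$, each of its components has length at most $u_z\ell<\ell$, and so has an endpoint at which $\Delta_{zz^*}=\ell/L$. The Lipschitz property then gives

$$
\sup_I\Delta_{zz^*}\le\frac\ell L+2u_z\ell,\qquad
\int_I\Delta_{zz^*}\le\frac{u_z\ell^2}L+2u_z^2\ell^2.
$$

If $u_z>1/2$, we use $\Delta_{zz^*}\le1$ instead. In both cases, since $\ell\le1$,

$$
\max\Big\{\sup_I\Delta_{zz^*},\ \Big(\int_I\Delta_{zz^*}\Big)^{1/2}\Big\}\le\frac1L+2u_z.
$$

Summing over $z$ proves (4.3). ∎

### A.5 Proof of Theorem 4

Put $\omega=\log(1/\eta)/(16L)\le1/32$ and

$$
b(p)=\max\{0,\ \omega-|p-1/2|/4\}.
$$

The support of $b$ lies in $I$ and has length $8\omega$. Its maximum is $\omega$ and its integral is $4\omega^2$.

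Let $Y(0)=0$ and let $Y(1)$ be binary. Set $\Pr(Y(1)=1\mid V=v,Z=z)$ equal to $1/2$ for odd $z$ and to $1/2+b'(v)$ for even $z$. Then $\Delta_{zz'}=b$ if $z$ and $z'$ have different parity, and $\Delta_{zz'}=0$ otherwise. For every $z^*$, the two sums in (4.3) are therefore $L\omega/2$ and $L\omega$, as claimed.

If no even $z$ has its rate in the support of $b$, the observed distribution equals that of the valid model with $b=0$. It then satisfies (4.1). This event has probability

$$
(1-16\omega)^{L/2}\ge e^{-16\omega L}=\eta,
$$

where we used $1-s\ge e^{-2s}$ for $0\le s\le1/2$. ∎
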